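\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\proj}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathrm{Prob}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\e}{\varepsilon}
\newcommand{\s}{\sigma}
\newcommand{\sep}{\mathrm{sep}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Var}{Var}

\title[Equidistribution of monodromy along Brownian loops]
{Equidistribution of monodromy along Brownian loops\\ in a simply branched pencil}
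\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Moving a linear subspace $L$ along a loop permutes the witness set $Z\cap L$ of a projective variety $Z$. The analysis of monodromy solvers assumes that random loops yield uniformly distributed permutations. We prove this, up to an error $\e$ in total variation, for Brownian loops in a pencil whose witness sets form a connected, simply branched cover of degree $D$. A duration of $O((\tau+\Lambda)\log^3(D/\e))$ suffices. Here $\tau$ is the relaxation time of a single witness point, and $\Lambda$ is the logarithm of the inverse separation of the branch values. Neither term can be omitted. For a smooth complete intersection curve in $\proj^n$ with condition number $\mu$, most pencils satisfy $\tau+\Lambda=O(n\log(nD\mu))$. For Gaussian equations of degree at most $d$, a duration polynomial in $n$ and $\log d$ therefore suffices with high probability, although $D$ can be as large as $d^{n-1}$.
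\end{abstract}

\maketitle

\section{Introduction}

Consider an irreducible complex projective variety $Z$ of degree $D\ge2$. A general linear subspace $L$ of complementary dimension meets $Z$ in $D$ points, which form a \emph{witness set}. B\"urgisser~\cite{B} determined how sensitively one of these points reacts to a perturbation of $L$, as a step towards understanding the algorithms that follow $Z\cap L$ while $L$ runs through a loop. We study the outcome of such a loop, which is a permutation of the witness set.

These permutations are used to decompose varieties~\cite{SVW} and to compute all solutions of a polynomial system from a single one~\cite{Duff}. By Harris' uniform position theorem~\cite{Harris}, every permutation occurs. The efficiency of the algorithms, however, depends on the distribution produced by a \emph{random} loop. Duff et al.~\cite{Duff} show that a number of paths linear in $D$ suffices if this distribution is uniform. They adopt uniformity as an assumption and describe the actual distribution as too hard to analyze~\cite[\S5.1]{Duff}.

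We prove approximate uniformity for Brownian loops. Up to logarithmic terms, the entire witness set is shuffled as quickly as a single one of its points.

\subsection{Pencils and Brownian loops}

We let $L$ move in a \emph{pencil}, that is, in a line of the Grassmannian. If $s=\dim L$, the members of a pencil lie in a common $\proj^{s+1}$ and contain a common $\proj^{s-1}$, called the base locus. Suppose that the singular locus of $Z$ has codimension at least two in $Z$. For a general pencil, $X:=Z\cap\proj^{s+1}$ is then a smooth connected curve, and the witness sets are the fibers of a map $\phi\colon X\to\proj^1$ of degree $D$. The branch values of $\phi$ are the points where the pencil meets the Hurwitz hypersurface of $Z$; see~\cite{B,Sturmfels}. Moreover, $\phi$ is simple in the sense defined below.

Projective spaces carry the Fubini--Study metric of diameter $\pi/2$. We write $dd^cu=\frac{i}{2\pi}\partial\bar\partial u$, $du\wedge d^cu=\frac{i}{2\pi}\partial u\wedge\bar\partial u$ and $\omega=dd^c\log\|z\|^2$. On $\proj^1$, the form $\omega$ is the uniform probability measure.

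\begin{definition}\label{def:cover}
A \emph{simple cover} is a holomorphic map $\phi\colon X\to\proj^1$ of degree $D\ge2$ from a compact connected Riemann surface, all of whose fibers have at least $D-1$ points. Let $\cB$ be its set of branch values, and let $\sep$ be the least distance between two of them. We put
$$
\Lambda:=\log\frac{10}{\sep},\qquad
\tau:=\sup_u\frac{\int_X u^2\,\phi^*\omega}{\int_X du\wedge d^cu},
$$
where $u\ne0$ runs over the real functions in the Sobolev space $H^1(X)$ whose sum over almost every fiber is zero.
\end{definition}

By Brownian motion on $\proj^1$ we mean the diffusion with generator $u\mapsto dd^cu/\omega$. It almost surely avoids $\cB$ and hence lifts to $X$. The number $\tau$ is the \emph{relaxation time} of this lift: it measures how long one witness point remembers its sheet. A \emph{Brownian loop} of duration $T$ at $p\in\proj^1\setminus\cB$ is a Brownian motion started at $p$ and conditioned to be at $p$ at time $T$. Its \emph{monodromy} is the induced permutation of $\phi^{-1}(p)$.

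Throughout, $c$ and $C$ denote positive absolute constants, which may change from line to line, and $0<\e,\delta\le1/2$. A random permutation is called \emph{$\e$-uniform} if its law has total variation distance at most $\e$ from the uniform law.

\subsection{Mixing of the whole witness set}

Here is our main result.

\begin{theorem}\label{th:main}
Let $\phi$ be a simple cover of degree $D$.
\begin{enumerate}
\item If $T\ge C(\tau+\Lambda)\log^3(D/\e)$, then at every base point the monodromy of a Brownian loop of duration $T$ is $\e$-uniform.
\item If $T\ge1$ and this monodromy is $\e$-uniform at every base point, then $T\ge\tau\log\frac1{2D\e}$.
\end{enumerate}
\end{theorem}

The proof is given in Section~\ref{se:main}. The second part shows that $\tau$ is needed in the first. To see that $\Lambda$ is needed too, take $\phi_a(y)=y(y^2+a)/(1+ay^2)$ and let $a\to0$. The maps converge to $y^3$, so $\tau$ stays bounded. The branch values form two pairs, at distance of order $|a|^{3/2}$ from $0$ and $\infty$. A loop avoiding discs of this size around $0$ and $\infty$ has even monodromy, and Brownian motion needs a time of order $\log(1/|a|)$ to hit them.

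Two uniform permutations generate a transitive group with probability $1-O(1/D)$; see \cite[Thm.~4.1]{Duff}. So two independent loops as in Theorem~\ref{th:main}(1) recover the witness set from one of its points, by following at most $2D$ paths, with probability at least $1-2\e-O(1/D)$.

Although a Brownian loop has infinite length, its duration controls the number of analytic continuations needed to follow it. Let $R(z)$ be the distance from $z\in X$ to the ramification points, measured in the metric pulled back by $\phi$ and truncated to the interval $[\sep/10,1]$. A \emph{step} from $z$ follows the loop until it has moved by the distance $R(z)/2$. During a step, the witness point is given by one Taylor series or one Puiseux series in a square root, used within half its radius of validity. We also end a step at the times $T/2$ and $T$.

\begin{proposition}\label{pro:steps}
For a simple cover, a uniformly random base point and $T\ge2$, the expected number of steps, averaged over the $D$ witness points, is $O(T\Lambda|\cB|/D)$.
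\end{proposition}

\subsection{Shuffling by switching networks}

The proof of Theorem~\ref{th:main} turns a Brownian loop into a card shuffle. A \emph{switching network} on $D$ wires is a finite sequence of operations of two kinds: a fixed permutation of the wires, or a \emph{switch}, which exchanges two specified wires if a fair coin shows heads. All coins are independent. We put one card on each input wire and denote by $\s\in S_D$ the resulting random permutation. The matrix $A(y,a):=\Prob\{\s(a)=y\}$ describes the motion of one card. We call the network \emph{good} if
$$
 \Big\|A-\frac1DJ\Big\|_F\le\frac1{10D},
$$
where $J$ is the all-ones matrix and $\|\cdot\|_F$ is the Frobenius norm.

\begin{theorem}\label{th:network}
For $D\ge2$, the concatenation of any $C\log^2(D/\e)$ or more good networks yields an $\e$-uniform permutation.
\end{theorem}

The networks may all be different. We prove this in Section~\ref{se:network}.

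\subsection{Relaxation time and distance to ill-posedness}

Let $n\ge2$, and let $f=(f_1,\ldots,f_{n-1})$ be a system of forms of degrees $d_i\ge1$ in $n+1$ variables. Put $d=\max d_i$ and assume that $D=\prod d_i\ge2$. We call $f$ \emph{ill-posed} if its Jacobian has rank less than $n-1$ at some projective zero. Using the Bombieri--Weyl norm \cite[\S16.1]{BC}, we define the condition number
$$
 \mu=\mu(f):=\frac{\|f\|}{\dist(f,\{\text{ill-posed systems}\})}.
$$
If $\mu<\infty$, then the zero set $X\subseteq\proj^n$ is a smooth connected curve of degree $D$. A simple cover defined by a pencil of hyperplanes satisfies $|\cB|/D=\sum(d_i-1)$, by the adjunction and Riemann--Hurwitz formulas.

\begin{theorem}\label{th:tau}
\begin{enumerate}
\item Every simple cover satisfies $\tau\le CD^2|\cB|\Lambda$.
\item Let $X$ be the zero set of a system $f$ as above with $\mu<\infty$, and let $\phi$ be given by a pencil of hyperplanes whose base locus has distance $\beta>0$ from $X$. Then
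$$
 \tau\le Cn\log(nD\mu)+4\log\frac1{\sin\beta}.
$$
\end{enumerate}
\end{theorem}

\subsection{Probabilistic analysis}

It remains to bound $\Lambda$ for a typical pencil. Recall that a submanifold has \emph{reach} at least $r$ if every point at distance less than $r$ from it has a unique nearest point on it~\cite{Federer}.

\begin{theorem}\label{th:pencil}
Let $X\subseteq\proj^n$ be a smooth connected curve of degree $D\ge2$ and reach at least $r\in(0,1]$. With probability at least $1-\delta$, a uniformly random pencil of hyperplanes defines a simple cover with
$$
 \min\{\beta,\sep\}\ge\Big(\frac{\delta r}{nD}\Big)^{C}.
$$
\end{theorem}

Theorems~\ref{th:tau} and~\ref{th:pencil} are proved in Section~\ref{se:bounds}.

\begin{corollary}\label{cor:final}
Let $X\subseteq\proj^n$ be a smooth connected curve of degree $D\ge2$, and choose a pencil of hyperplanes uniformly at random. In each of the following cases, with probability at least $1-\delta$, Brownian loops of duration $T$ in this pencil have $\e$-uniform monodromy at every base point.
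\begin{enumerate}
\item $X$ has reach at least $r\in(0,1]$ and $T\ge CD^4\log\frac{nD}{\delta r}\log^3\frac D\e$.
\item $X$ is a complete intersection with condition number $\mu$ and
$$T\ge Cn\log\frac{nD\mu}{\delta}\log^3\frac D\e.$$
\item $X$ is the zero set of a standard Gaussian system $f$ of degrees at most $d$, independent of the pencil, and $T\ge Cn^5\log^4\frac{nd}{\delta\e}$. Here the probability also refers to $f$.
\end{enumerate}
\end{corollary}

\begin{proof}
A smooth curve of degree $D$ has genus at most $(D-1)(D-2)/2$, so $|\cB|\le D^2$. Hence (1) follows from Theorems~\ref{th:main}, \ref{th:tau} and~\ref{th:pencil}. So does (2), since the reach is at least $(nD\mu)^{-C}$; see Section~\ref{se:ci}.

For (3), the pairs $(f,z)$ with $z\ne0$ a singular zero of $f$ form a variety of codimension $n+1$, defined by equations of degree at most $nd$. By B\'ezout's theorem, the ill-posed systems lie in a hypersurface of degree at most $(nd)^{n+1}$. The $t$-tube around a hypersurface of degree $e$ in $\proj^N$ has probability at most $e(2N)^Ct^2$; see~\cite{BCL}. Here $N\le n(d+1)^n$, so $\log\mu=O(n\log(nd)+\log(1/\delta))$ with probability at least $1-\delta/2$. Now apply (2) and $\log D\le n\log d$.
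\end{proof}

The restriction of a Gaussian system to a linear subspace is Gaussian. So (3) also covers Gaussian complete intersections of any positive dimension, with $n-1$ their codimension. For the least duration allowed in (3), Proposition~\ref{pro:steps} gives a number of steps per witness point that is polynomial in $n$, $d$ and $\log(1/\delta\e)$.

Our results have three limitations. They concern Brownian loops, and not the loops made of two or three segments that are common in software. They require simple branching. Finally, Proposition~\ref{pro:steps} counts continuation steps and is not a bound on bit complexity.

\subsection{Relation to earlier work}

We know of no previous quantitative equidistribution theorem for the monodromy permutation of a witness set. Galligo and Poteaux~\cite{GP} studied the monodromy of random plane curves through experiments and heuristic models.

For random transpositions along the edges of a fixed graph, one card and the whole deck have the same spectral gap~\cite{CLR}. Comparisons of mixing times are due to Oliveira~\cite{Oliveira} and to Alon and Kozma~\cite{AK}. These results do not apply directly here, because all witness points are driven by the same path. Switching networks of special form were analyzed by Morris~\cite{Morris} and Czumaj~\cite{Czumaj}. For butterfly networks, Theorem~\ref{th:network} gives back Morris' bound $O(\log^3D)$ for the Thorp shuffle. The first half of our proof follows the card-by-card method of Hoang, Morris and Rogaway~\cite{HMR}, with negative correlation used in the spirit of~\cite{Oliveira}.

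Our analytic tool, Lemma~\ref{le:lip}, integrates a variational formula of Apostolov, Jakobson and Kokarev~\cite{AJK}. Tian and Zheng \cite[Lemma~2.1]{TZ} proved a closely related estimate for Green operators. We apply the lemma to the fiber product of a cover with itself, which gives a quantitative counterpart of the connectedness theorem of Fulton and Hansen~\cite{FH}. Eigenvalue bounds of logarithmic type are known for a fixed degenerating family, with constants depending on the family; see Cao~\cite{Cao} and the references there. Ancona and Gayet~\cite{AG} bounded the spectral gap of random complete intersections in a fixed ambient space. What we need from Theorem~\ref{th:tau}(2) is its explicit dependence on $n$ and $\mu$.

\section{Preliminaries}

\subsection{Poincar\'e constants}

Let $Y$ be a compact connected complex manifold of dimension $N$, and let $\theta$ be a smooth closed semipositive $(1,1)$-form with $\int\theta^N>0$. We denote by $P(\theta)$ the least constant such that
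$$
 \min_{a\in\mathbb R}\int_Y(u-a)^2\,\theta^N\le P(\theta)\,N\int_Y du\wedge d^cu\wedge\theta^{N-1}
$$
for all smooth real $u$, and hence for all $u\in H^1(Y)$. If $\theta$ is K\"ahler, then $1/P(\theta)$ is the first positive eigenvalue of $-\Delta$, where $\Delta u=N\,dd^cu\wedge\theta^{N-1}/\theta^N$. On $\proj^n$ we have $P(\omega)=1/(n+1)$. The constant of a product of K\"ahler manifolds is the maximum of the constants of the factors. Splitting a function on a cover into its fiber average and the remainder shows that
\begin{equation}\label{eq:Ptau}
 P(\phi^*\omega)=\max\{\tau,1/2\}.
\end{equation}

\begin{lemma}\label{le:lip}
If $\theta_0$ is K\"ahler, $\psi$ is smooth and $\theta_0+dd^c\psi\ge0$, then
$$P(\theta_0+dd^c\psi)\le P(\theta_0)+2\osc\psi,$$
where $\osc\psi=\max\psi-\min\psi$.
\end{lemma}

\begin{proof}
For $0\le t<1$, the form $\theta_t=\theta_0+t\,dd^c\psi$ is K\"ahler. Its first eigenvalue $\lambda(t)$ is a minimum of Rayleigh quotients and is locally Lipschitz in $t$. Fix a point $t$ of differentiability and a first eigenfunction $u$ with $\int u^2\theta_t^N=1$. Then $\lambda'(t)$ is the derivative of the Rayleigh quotient of the fixed function $u$.

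We integrate by parts, using $dd^c(du\wedge d^cu)=-(dd^cu)^2$. The numerator and the denominator of the quotient have the derivatives
$$
 \int\psi\,\big(|dd^cu|^2-(\Delta u)^2\big)\,\theta_t^N
 \qquad\text{and}\qquad
 \int\psi\,\Delta(u^2)\,\theta_t^N .
$$
Here $|dd^cu|^2$ is the sum of the squared eigenvalues of $dd^cu$ relative to $\theta_t$. Let $|\partial u|^2$ be the trace of $du\wedge d^cu$ relative to $\theta_t$. Since $\Delta(u^2)=2|\partial u|^2-2\lambda u^2$, we arrive at the formula of~\cite{AJK}:
$$
 \lambda'=\int\psi\,\big(|dd^cu|^2+\lambda^2u^2-2\lambda|\partial u|^2\big)\,\theta_t^N.
$$
By Stokes' theorem, $\int|dd^cu|^2\theta_t^N=\int(\Delta u)^2\theta_t^N=\lambda^2$. So the bracket is a difference of two nonnegative functions, each with integral $2\lambda^2$. Hence $|(1/\lambda)'|\le2\osc\psi$. We integrate this bound and let $t\to1$ in the Poincar\'e inequality for a fixed function.
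\end{proof}

\subsection{Two properties of switching networks}

The first is a version of Liggett's correlation inequality \cite[Chap.~VIII]{Liggett}.

\begin{lemma}\label{le:neg}
For any network, any real vector $v$ and wires $y\ne y'$, the random vector $\xi=v\circ\s^{-1}$ satisfies $\E\,\xi_y\xi_{y'}\le(Av)_y(Av)_{y'}$. If the network is good, then
$$
 \Prob\big\{\s(\{a,b\})=\{y,y'\}\big\}\le5/D^2\qquad\text{for all }a\ne b.
$$
\end{lemma}

\begin{proof}
We check that a switch on the wires $i,j$ keeps all off-diagonal covariances nonpositive. For $k\notin\{i,j\}$, it averages the covariances of $\xi_k$ with $\xi_i$ and with $\xi_j$. It preserves $\E\,\xi_i\xi_j$, and it replaces $\E\xi_i\cdot\E\xi_j$ by $(\E\xi_i+\E\xi_j)^2/4$, which is not smaller. For the second assertion, let $v$ be the indicator of $\{a,b\}$ and note that the entries of $A$ are at most $1.1/D$.
\end{proof}

We identify a pair of wires with the transposition exchanging them. A \emph{matching} is a set of disjoint pairs.

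\begin{lemma}\label{le:matching}
The permutation of a good network can be written as
$$
 \s=g\prod_{e\in\cM}e^{\,b_e},
$$
with a random permutation $g$ and a random matching $\cM$ such that, given $(g,\cM)$, the $b_e$ are independent fair bits. Moreover, $\E|\cM|\ge D/4$ and $\Prob\{|\cM|\ge D/8\}\ge1/3$.
\end{lemma}

\begin{proof}
Run the network with all cards initially unmarked. When two unmarked cards enter a switch, \emph{select} this switch and mark both cards. Changing the coin of a selected switch exchanges the later trajectories of two marked cards, so it does not change the set of selected switches. Given this set and the coins of the unselected switches, the selected coins are therefore independent and fair.

A card entering a selected switch has passed only unselected ones, so its input wire is determined by the given data. The resulting pairs of input wires form a matching $\cM$. This gives the representation, with $g$ the permutation obtained when all selected coins show tails.

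Now trace an output wire back to its last switch. There is one, since $A$ has no entry equal to $1$. If this switch is selected, the output card is marked. Otherwise a marked card enters it, and this card reaches the given output with probability $1/2$. Hence the expected number $2\,\E|\cM|$ of marked cards is at least $D/2$. The last assertion follows from $|\cM|\le D/2$.
\end{proof}

\section{Proof of the shuffling theorem}\label{se:network}

\subsection{Mixing a quarter of the cards}

A \emph{round} consists of two consecutive good networks.

\begin{lemma}\label{le:quarter}
After $m$ rounds, the positions of any $k\le D/4$ given cards are within total variation distance $D^{3/2}(15/16)^{m/2}$ of a uniform $k$-tuple of distinct wires.
\end{lemma}

\begin{proof}
Fix $0\le j<k$. At the end of a round, condition on the positions of the first $j$ cards after all rounds so far, and let $S$ be the set of their present positions. Let $v$ be the conditional law of the position of card $j+1$, minus the uniform law on the complement of $S$. Then $v$ vanishes on $S$ and has sum zero. We claim that each round multiplies $\E\|v\|^2$ by at most $15/16$.

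Let $\s_1$ and $A$ belong to the first network of the next round, and apply Lemma~\ref{le:matching} to the second. Condition further on $\s_1$, on $(g,\cM)$, and on the bits of the pairs in $\cM$ that meet $\s_1(S)$. These data determine the new positions of the first $j$ cards. By Jensen's inequality, it suffices to prove the claim with this finer conditioning.

Up to a known permutation, the new vector arises from $\xi=v\circ\s_1^{-1}$ by averaging over each pair of $\cM$ that avoids $\s_1(S)$. Its squared norm is
$$
 \|v\|^2-\frac12\sum_{\{y,y'\}\in\cM}(\xi_y-\xi_{y'})^2\,\mathbf 1\{y,y'\notin\s_1(S)\}.
$$
Fix $y\ne y'$ and take expectations over $\s_1$. Since the network is good, we have $\E\xi_y^2\ge0.9\|v\|^2/D$ and $|(Av)_y|\le\|v\|/(10D)$. Lemma~\ref{le:neg} gives
\begin{equation}\label{eq:gain}
 \E(\xi_y-\xi_{y'})^2\ge1.79\,\|v\|^2/D.
\end{equation}
As $\xi$ vanishes on $\s_1(S)$, the event that $y$ or $y'$ lies in $\s_1(S)$ contributes
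$$
 \sum_{a\notin S}\sum_{b\in S}v_a^2\,\Prob\big\{\s_1(\{a,b\})=\{y,y'\}\big\}\le\frac{5j}{D^2}\|v\|^2\le1.25\,\frac{\|v\|^2}{D}
$$
to this expectation. The matching $\cM$ is independent of $\s_1$. So the expected decrease is at least $\frac12\cdot\frac D4\cdot\frac{\|v\|^2}{2D}=\|v\|^2/16$, as claimed.

Initially $\|v\|\le1$. The total variation distance of the joint law is at most the sum over $j$ of the expected distances of the conditional laws. Each of these is at most $\sqrt D\,(\E\|v\|^2)^{1/2}$.
\end{proof}

\subsection{Mixing all cards}

We use the following bound of Roichman~\cite{Roichman}. There are constants $b>0$ and $q<1$ such that, for $D>4$, the irreducible character $\chi_\lambda$ of $S_D$ satisfies
\begin{equation}\label{eq:roichman}
 \frac{|\chi_\lambda(h)|}{\chi_\lambda(1)}\le\max\Big\{\frac{\lambda_1}D,\frac{\lambda_1'}D,q\Big\}^{b\,|\mathrm{supp}\,h|}.
\end{equation}
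Here $\lambda_1$ and $\lambda_1'$ are the lengths of the first row and column of the partition $\lambda$.

For a matching $\cM$, let $\Pi_\cM$ be the orthogonal projection of $L^2(S_D)$ that averages over left translations by the group generated by $\cM$. Norms refer to the uniform probability measure.

\begin{proof}[Proof of Theorem~\ref{th:network}]
Assume first that $D\ge16$, and put $l=\lfloor D/8\rfloor\ge D/16$. Let $\cM$ be a uniformly random matching of size $l$. By Schur's lemma, $\E\,\Pi_\cM$ acts on the $\lambda$-isotypic component as a scalar $\gamma_\lambda$. This scalar is the average of $\chi_\lambda/\chi_\lambda(1)$ over the group generated by $\cM$. By Young's rule, it vanishes if $\lambda_1'>D-l$. Otherwise the maximum $\varkappa$ in~\eqref{eq:roichman} is at most $1-c(D-\lambda_1)/D$, and
\begin{equation}\label{eq:gamma}
 \gamma_\lambda\le\Big(\frac{1+\varkappa^{2b}}2\Big)^l\le e^{-c(D-\lambda_1)}.
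\end{equation}

We group the networks into \emph{phases}. A phase consists of $\lceil C\log(D/\e)\rceil$ rounds, with combined permutation $\s_1$, followed by one network to which we apply Lemma~\ref{le:matching}. The permutation of the phase is
$$
 g\s_1\prod_{e\in\cM}\big(\s_1^{-1}e\,\s_1\big)^{b_e}.
$$
Call the phase \emph{successful} if $|\cM|\ge l$. In this case we choose $l$ pairs of $\cM$ by a fixed rule, and reveal everything except their bits. In an unsuccessful phase we reveal everything.

The reverse of a good network is good, so Lemma~\ref{le:quarter} applies to $\s_1^{-1}$. The preimages under $\s_1$ of the chosen pairs can thus be coupled with a uniform matching of size $l$, with failure probability at most $(\e/D)^{C_1}$. We can make $C_1$ as large as we wish. We replace the preimages by these uniform matchings, independently in each phase. Over $O(\log(D/\e))$ phases, this costs at most $\e/3$ in total variation.

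Let $F$ be the conditional density of the accumulated permutation, given the revealed data. A successful phase applies to $F$ the projection of an independent uniform matching, followed by a left translation. An unsuccessful phase only applies a left translation. Left translations preserve the norms of the isotypic components, and initially the squares of these norms are $\chi_\lambda(1)^2$. Condition on which phases are successful, and suppose that $m$ of them are. Then~\eqref{eq:gamma} yields
$$
 \E\|F-1\|^2=\sum_{\lambda\ne(D)}\chi_\lambda(1)^2\gamma_\lambda^m\le\sum_{j\ge1}D^{2j}e^{-cjm},
$$
because the sum of $\chi_\lambda(1)^2$ over all $\lambda$ with $\lambda_1=D-j$ is at most $\binom Dj^2j!\le D^{2j}$. The right-hand side is at most $(\e/3)^2$ once $m\ge C\log(D/\e)$. The phases succeed independently, each with probability at least $1/3$. So $O(\log(D/\e))$ phases provide this many successes, except with probability $\e/3$. This proves the theorem for $D\ge16$.

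For $D<16$ we use single rounds instead of phases, and keep all bits of the matching $\cM'=\s_1^{-1}(\cM)$ unrevealed. Inequality~\eqref{eq:gain} holds for all $D\ge2$ and all $v$ of sum zero. It implies
$$
 \sum_{\{a,b\}}\Prob\{\{a,b\}\in\cM'\}\,(v_a-v_b)^2\ge\|v\|^2/4.
$$
Hence every cut of the set of wires is crossed by a pair that lies in $\cM'$ with probability at least $c$. These pairs generate $S_D$. Since $D$ is bounded, we get $\E\|\Pi_{\cM'}(F-1)\|^2\le(1-c)\|F-1\|^2$, and $O(\log(1/\e))$ rounds suffice.

In both cases, appending further networks does not increase the distance to the uniform law.
\end{proof}

\section{Proof of the equidistribution theorem}\label{se:main}

Fix a simple cover $\phi$ and put $\varrho=\sep/10$. We write $O_p(r)$ for the open disc of radius $r$ around $p\in\proj^1$. For $b\in\cB$, let $t_b$ be the involution of $\phi^{-1}(O_b(2\varrho))$ that exchanges the two sheets meeting over $b$ and fixes the others.

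\subsection{A Poincar\'e inequality for pairs of witness points}

Consider
$$
 W:=\{(z,z')\in X\times X\mid\phi(z)=\phi(z')\notin\cB\}.
$$
This is a cover of $\proj^1\setminus\cB$ with $D^2$ sheets. It is disconnected, since it contains the diagonal. Let $\overline W$ be the compact Riemann surface obtained by filling in its punctures, and let $\nu$ be the pullback of $\omega$. For a function $U$ on $W$, we define $\Pi_bU$ over $O_b(\varrho)$ as the average of $U$ under the group of order four generated by $t_b\times1$ and $1\times t_b$. We put
$$
 \Var(U)=\min_a\int(U-a)^2d\nu,\qquad \cE(U)=\int dU\wedge d^cU,
$$
$$
 \cS(U)=\sum_{b\in\cB}\int_{\phi(z)\in O_b(\varrho)}(U-\Pi_bU)^2\,d\nu .
$$

\begin{proposition}\label{pro:pairs}
Every $U\in H^1(\overline W)$ satisfies
$$
 \Var(U)\le C(\tau+\Lambda)\big(\cE(U)+\varrho^{-2}\cS(U)\big).
$$
\end{proposition}

\begin{proof}
The idea is to deform the product metric of $X\times X$, within its K\"ahler class, until it is concentrated near $W$.

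\emph{Symmetrization.} Choose cutoff functions $\chi_b$ supported in $O_b(\varrho)$, equal to $1$ on $O_b(\varrho/2)$, with values in $[0,1]$ and gradients $O(1/\varrho)$. The function $V=U-\sum_b\chi_b(U-\Pi_bU)$ satisfies
$$
 \int(U-V)^2d\nu\le\cS(U),\qquad \cE(V)\le C\big(\cE(U)+\varrho^{-2}\cS(U)\big),
$$
and $V=\Pi_bV$ over $O_b(\varrho/2)$. It suffices to prove that $\Var(V)\le C(\tau+\Lambda)\cE(V)$.

\emph{The deformed metric.} On $\proj^1\times\proj^1$, let $\omega_1,\omega_2$ be the pullbacks of $\omega$, and put $\ell(p,q)=\log\sin^2\dist(p,q)$. Off the diagonal we have $dd^c\ell=-\omega_1-\omega_2$. Let $\ell_0=\log\sin^2(\varrho/16)$. Choose a smooth convex function $\chi$ with $\chi(t)=t$ for $t\ge\ell_0$ and with $\chi$ constant for $t\le\ell_0-1$. The smooth form
$$
 \vartheta:=\omega_1+\omega_2+dd^c\chi(\ell)=(1-\chi'(\ell))(\omega_1+\omega_2)+\chi''(\ell)\,d\ell\wedge d^c\ell
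$$
is semipositive and vanishes where $\dist(p,q)\ge\varrho/16$. Moreover, $\osc\chi(\ell)\le C\Lambda$. By its cohomology class and its unitary invariance, integration over the second factor sends $\vartheta$ to $1$ and $\vartheta^2$ to $2\omega$.

Put $\theta=(\phi\times\phi)^*\vartheta$. We claim that
\begin{equation}\label{eq:Ptheta}
 P(\theta)\le C(\tau+\Lambda).
\end{equation}
Take a K\"ahler form $\kappa$ of total mass $D$ on $X$, and let $\alpha=(1-t)\phi^*\omega+t\kappa$. The Dirichlet integral on a curve does not depend on the metric. So for small $t>0$ we have $P(\alpha)\le\tau+1$ by~\eqref{eq:Ptau}, and $\phi^*\omega-\alpha$ has a potential of oscillation at most $1$. Then $\theta$ differs from the product K\"ahler form $\alpha_1+\alpha_2$ by $dd^c$ of a function of oscillation $O(\Lambda)$. Lemma~\ref{le:lip} gives~\eqref{eq:Ptheta}.

\emph{Extension of $V$.} Suppose that $p=\phi(z)\notin\cB$ and $\phi(z')\in O_p(\varrho/8)$. Choose a point $z''$ over $p$ in the component of $\phi^{-1}(O_p(\varrho/8))$ that contains $z'$, and set
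$$
 u(z,z'):=V(z,z'').
$$
The point $z''$ is unique unless the disc contains some $b\in\cB$. In that case it is unique up to $t_b$, and $V=\Pi_bV$ near $p$. So $u$ is well defined.

Near any given point, $u$ is a function of $z$ alone and is given by a branch of $V$. This is seen by using a fixed, slightly smaller disc in the definition. Isolated points are removable for $H^1$-functions on a curve. Hence $u$ is locally in $H^1$ on a neighborhood of the support of $\theta$, and we extend it to $X\times X$ by means of a cutoff.

For fixed $z$, a component of $\phi^{-1}(O_p(\varrho/8))$ of degree $e\in\{1,2\}$ contains exactly $e$ points $z''$ over $p$. Integrating first over $z'$, we therefore find
$$
 \int(u-a)^2\,\theta^2=2\int_W(V-a)^2\,d\nu,\qquad \int du\wedge d^cu\wedge\theta=\cE(V).
$$
Thus $\Var(V)\le P(\theta)\,\cE(V)$, and~\eqref{eq:Ptheta} completes the proof.
\end{proof}

\subsection{Brownian motion as a switching network}

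We observe the Brownian motion at the multiples of $\eta:=\varrho^2$. One move from $p$ produces an end point $q$ and a bijection $\s\colon\phi^{-1}(p)\to\phi^{-1}(q)$. Let $k(p,q,\s)$ be the density of this pair with respect to $\omega$ and counting measure. Time reversal gives $k(p,q,\s)=k(q,p,\s^{-1})$.

Suppose that $p,q\in O_b(\varrho)$. The paths from $p$ to $q$ inside $O_b(2\varrho)\setminus\{b\}$ induce exactly two bijections, $\s$ and $t_b\s$. Both satisfy
\begin{equation}\label{eq:minor}
 k(p,q,\cdot)\ge c_0/\eta
\end{equation}
with an absolute constant $c_0>0$. Indeed, the contributions of these paths are values of the Dirichlet heat kernel on the branched double cover of $O_b(2\varrho)$. Halving the polar angle makes this cover uniformly bi-Lipschitz to a Euclidean disc of radius $2\varrho$. So~\eqref{eq:minor} is the usual interior lower bound for the heat kernel of a uniformly elliptic operator; see~\cite{SC}.

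We can therefore generate a move as follows. If $p\in O_b(\varrho)$, then with density $2c_0/\eta$ we move to $q\in O_b(\varrho)$, declare a \emph{switch}, and let a fair coin choose between the two bijections. All other moves are drawn from the remaining density. The \emph{skeleton} of the motion records the visited points, which moves are switches, and the bijections of all other moves. The coins do not affect the visited points, so they are independent of the skeleton. After numbering the fibers, each skeleton is thus a switching network on $D$ wires.

\begin{lemma}\label{le:good}
Start the Brownian motion at a uniformly random point. The network given by the skeleton of $m$ moves fails to be good with probability at most
$$
 100\,D^3\exp\Big(-\frac{c\,m\eta}{\tau+\Lambda}\Big).
$$
\end{lemma}

\begin{proof}
Let two cards follow the same skeleton, each with its own independent coins. This is a Markov chain on $W$. Its transition operator $Q$ is self-adjoint on $L^2(\nu)$, because the construction is symmetric under time reversal. We bound its Dirichlet form $\cD(U)=\langle U,(1-Q)U\rangle$ from below in two ways.

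If the cards used the same coins, the transition operator would be the heat operator $H=e^{\eta\Delta}$ of the form $\cE$ on $L^2(\nu)$. At a switch, the two coins agree with probability $1/2$. Hence $Q=\frac12H+\frac12Q'$ with a self-adjoint Markov operator $Q'$. It follows that $Q\ge-\frac12$ and that $\langle U,(1-H)U\rangle\le2\cD(U)$. For $t\ge0$, both $(1-e^{-t})^2$ and $te^{-2t}$ are at most $1-e^{-t}$. So the spectral theorem gives
\begin{equation}\label{eq:smooth}
 \|U-HU\|^2\le2\cD(U),\qquad \eta\,\cE(HU)\le2\cD(U).
\end{equation}

Next, $\cD(U)$ is half the integral of the expected squared increment of $U$ in one move. After a switch, the pair of cards is uniformly distributed on an orbit of the group defining $\Pi_b$. The expected squared increment is then at least the variance of $U$ on this orbit. Integrating over $p,q\in O_b(\varrho)$ and summing over $b$, we obtain
\begin{equation}\label{eq:switch}
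 \cD(U)\ge\frac{c_0}{\eta}\sin^2(\varrho)\,\cS(U)\ge c\,\cS(U).
\end{equation}

By \eqref{eq:smooth} and \eqref{eq:switch}, we have $\cS(HU)\le2\cS(U)+2\|U-HU\|^2\le C\cD(U)$. Proposition~\ref{pro:pairs}, applied to $HU$, now yields
$$
 \Var(U)\le C(\tau+\Lambda)\,\eta^{-1}\,\cD(U).
$$
Together with $Q\ge-\frac12$, this shows that $Q$ has norm at most $1-c\eta/(\tau+\Lambda)$ on functions of mean zero.

Let $I$ be the indicator of the diagonal in $W$, and let $A$ be the one-card matrix of the skeleton. Given the skeleton, two cards starting on the wire $a$ end on a common wire with probability $\sum_yA(y,a)^2$. Since $\nu(W)=D^2$ and $\int I\,d\nu=D$, we get
\begin{align*}
 \E\Big\|A-\frac1DJ\Big\|_F^2&=\E\|A\|_F^2-1=\Big\langle I-\frac1D,\;Q^m\Big(I-\frac1D\Big)\Big\rangle\\
 &\le D\exp\Big(-\frac{c\,m\eta}{\tau+\Lambda}\Big).
\end{align*}
The assertion follows from Markov's inequality.
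\end{proof}

\subsection{Passing to loops}

Let $h_t(p,q)$ be the heat kernel of $\proj^1$ with respect to $\omega$. For $t\ge1$ we have
\begin{equation}\label{eq:heat}
 h_t(p,q)\le h_t(p,p)=\sum_{j\ge0}(2j+1)e^{-j(j+1)t}\in[1,3/2].
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:main}]
(1) Let $K=O(\log^2(D/\e))$ be the number of networks that Theorem~\ref{th:network} requires for the error $\e/2$. By Lemma~\ref{le:good}, there is a multiple $T_0=O((\tau+\Lambda)\log(D/\e))$ of $\eta$ such that $K$ consecutive pieces of duration $T_0$ of a stationary Brownian motion all give good networks, except with probability $\e/6$.

Now let $T\ge KT_0+2$, and consider the loop on the time interval $[1,1+KT_0]$. Its law has a density with respect to stationary Brownian motion. This density depends only on the two end points, and it is at most $9/4$ by~\eqref{eq:heat}. So the coins remain fair and independent, given the skeleton and the two remaining parts of the loop. With probability at least $1-\e/2$, all $K$ networks are good. In that case the monodromy is conditionally $\e/2$-uniform by Theorem~\ref{th:network}, since the remaining parts only contribute fixed bijections.

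(2) The expected number of fixed points of the monodromy at $p$ equals
$$
 \sum_{z\in\phi^{-1}(p)}h^X_T(z,z)\big/h_T(p,p),
$$
where $h^X$ is the heat kernel of $(X,\phi^*\omega)$. Its average over $p$ is the quotient of the two heat traces. The spectrum of $X$ contains that of $\proj^1$ and, in addition, the eigenvalue $1/\tau$. By~\eqref{eq:heat}, the expectation is thus at least $1+\frac23e^{-T/\tau}$ for some $p$. For an $\e$-uniform permutation, it is at most $1+D\e$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:steps}]
Choose the witness point uniformly in the fiber. By~\eqref{eq:heat}, each half of the lifted loop has a bounded density with respect to stationary Brownian motion $(z_t)$ on $X$. So it suffices to count the steps of $(z_t)$ that begin before the time $T/2$.

With conditional probability at least $c$, a step from $z$ lasts for a time at least $R(z)^2\le1$. During the step we have $R\le3R(z)/2$, since $R$ is $1$-Lipschitz. The expected number of steps is therefore at most $C\,\E\int_0^{T/2+1}R(z_t)^{-2}dt$. The points within distance $r$ of the ramification points have stationary probability at most $2|\cB|r^2/D$. Integrating over $r\in[\varrho,1]$ and using $|\cB|\ge2D-2\ge D$, we find $\E R(z_t)^{-2}=O(\Lambda|\cB|/D)$.
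\end{proof}

\section{Bounding relaxation time and separation}\label{se:bounds}

\subsection{Arbitrary simple covers}

\begin{proof}[Proof of Theorem~\ref{th:tau}(1)]
Let $u$ have vanishing fiber sums and Dirichlet integral $1$, and fix $b\in\cB$. For almost every $p$, the shortest geodesic from $b$ to $p$ has two lifts starting at the ramification point over $b$. Let $w_b(p)$ be the difference of the values of $u$ at their end points.

In polar coordinates $(r,\alpha)$ around $b$, the function $w_b$ changes sign when $\alpha$ increases by $2\pi$. For $r<\sep$, Wirtinger's inequality gives $\int w_b^2\,d\alpha\le4\int(\partial_\alpha w_b)^2d\alpha$. Hence $\int w_b(r_0,\alpha)^2d\alpha\le C$ for some $r_0\in[\sep/4,\sep/2]$. Along almost every ray, the Cauchy--Schwarz inequality gives
$$
 |w_b(r,\alpha)-w_b(r_0,\alpha)|^2\le\Big|\int_{r_0}^r\frac{dt}{\sin2t}\Big|\int_0^{\pi/2}(\partial_tw_b)^2\sin2t\,dt.
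$$
Integrating against $\sin2r\,dr\,d\alpha$, we get $\int w_b^2\,\omega\le C\Lambda$.

For almost every $p$, the geodesics from $p$ to the branch values meet only at $p$. The loops following them generate the fundamental group of $\proj^1\setminus\cB$. As $X$ is connected, the corresponding transpositions are the edges of a connected graph on $\phi^{-1}(p)$. Therefore $\sum_{\phi(z)=p}u(z)^2\le D^2\sum_bw_b(p)^2$. It remains to integrate over $p$.
\end{proof}

\subsection{Complete intersections}\label{se:ci}

Normalize $\|f\|=1$ and put $K=nD\mu$. We represent points of $\proj^n$ by unit vectors. For any $z$, we can make $f$ ill-posed by subtracting the system $(f_i(z)\langle\cdot,z\rangle^{d_i})_i$ and a rank one correction of the linear part at $z$. This shows that
$$
 \|f(z)\|+s_{\min}\big(Df(z)|_{z^\perp}\big)\ge1/\mu,
$$
where $s_{\min}$ is the smallest singular value. Moreover, $\|D^kf(z)\|\le d^k\le K^k$. The quantitative implicit function theorem (compare \cite[Chaps.~15 and 16]{BC}) thus gives the following facts.
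\begin{itemize}
\item[(a)] In a ball of radius $K^{-C}$ around any of its points, $X$ is a holomorphic graph of slope at most $1$ over its tangent line. Consequently, $X$ has reach at least $K^{-C}$. On a tube of radius $K^{-C}$, the nearest point projection $p$ and the function $h=\dist(\cdot,X)^2$ have derivatives up to order three bounded by $K^C$.
\item[(b)] If $\|f(z)\|\le K^{-C}$, then $\dist(z,X)\le K^C\|f(z)\|$.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{th:tau}(2)]
On $X$, the form $\phi^*\omega-\omega$ has as a potential the logarithm of the squared sine of the distance to the base locus. By Lemma~\ref{le:lip} and~\eqref{eq:Ptau}, it suffices to show that $\lambda:=1/P(\omega|_X)$ is at least $c/(n\log K)$. We may assume that $\lambda\le1$.

\emph{A form concentrated near $X$.} Let $M=C_1\log K$ with a large constant $C_1$. Let $\widetilde{\max}$ be the convolution of the maximum function with a smooth even probability density supported in $[-1,1]^n$, and put
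$$
 \psi=\widetilde{\max}\Big(\frac{\log|f_1|^2}{d_1},\ldots,\frac{\log|f_{n-1}|^2}{d_{n-1}},-M\Big),\qquad\theta=\omega+dd^c\psi.
$$
The function $\widetilde{\max}$ is convex and nondecreasing, commutes with adding a constant to all arguments, and ignores arguments that are more than $2$ below the largest. Hence $\psi$ is smooth, $\theta\ge0$ and $|\psi|\le M+1$. Lemma~\ref{le:lip} gives $P(\theta)\le CM$.

Where the last argument is ignored, $\theta$ is locally $dd^c$ of a regularized maximum of at most $n-1$ pluriharmonic functions. The Hessian of this maximum has $(1,\ldots,1)$ in its kernel, so $\theta$ has rank at most $n-2$ there. By (b), the closed positive form $\Theta=\theta^{n-1}$ is therefore supported within the distance $\rho=K^Ce^{-M/2}$ of $X$. It satisfies $\int\omega\wedge\Theta=1$.

\emph{Comparison of $\Theta$ with $X$.} The current $p_*\Theta$ is closed and two-dimensional, so it is a constant multiple of $[X]$. As $p^*(\omega|_X)$ is cohomologous to $\omega$ on the tube, the constant is $1/D$. Next, let $\gamma$ be a real $2$-form on the tube whose pullback to $X$ vanishes. We claim that
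\begin{equation}\label{eq:tube}
 \int|\gamma\wedge\Theta|\le K^C\sqrt\rho\,\|\gamma\|_{C^1}.
\end{equation}
Only the $(1,1)$-part of $\gamma$ matters. Along $X$ it vanishes on the tangent lines, while $dd^ch$ is the normal part of $\omega$. On the support of $\Theta$, we thus have for $0<t\le1$
$$
 \pm\gamma^{1,1}\le C\|\gamma\|_{C^1}\Big(\big(t+K^C\rho/t\big)\,\omega+t^{-1}dd^ch\Big).
$$
Wedge this with $\Theta$, use $\int dd^ch\wedge\Theta=0$, and take $t=\sqrt\rho$. This proves~\eqref{eq:tube}.

\emph{The test function.} Let $u_0$ satisfy $dd^cu_0=-\lambda u_0\,\omega$ on $X$ and $\int_Xu_0^2\,\omega=D$. Elliptic estimates on the discs in (a) bound its $C^3$-norm by $K^C$. The same kind of bound holds for $u=u_0\circ p$, which we extend smoothly from a neighborhood of the support of $\Theta$ to $\proj^n$. Put $\zeta=K^C\sqrt\rho$, with a sufficiently large $C$ not depending on $C_1$. Applying~\eqref{eq:tube} to forms of the type $\alpha-p^*(\alpha|_X)$, we get
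$$
 \int u\,\omega\wedge\Theta=O(\zeta),\quad\int u^2\omega\wedge\Theta=1+O(\zeta),\quad\int du\wedge d^cu\wedge\Theta=\lambda+O(\zeta).
$$
Applying it to $dd^cu+\lambda u\omega$ and to $u(dd^cu+\lambda u\omega)$, we also get
$$
 \int|dd^cu\wedge\Theta|+\int|dd^c(u^2)\wedge\Theta|=O(\lambda+\zeta).
$$
For every smooth $w$ we have $\int w\,\theta^n=\int w\,\omega\wedge\Theta+\int\psi\,dd^cw\wedge\Theta$. So either $M(\lambda+\zeta)\ge c$, or $u$ has variance at least $1/2$ with respect to $\theta^n$. In the second case, $P(\theta)\le CM$ implies $1/2\le CnM(\lambda+\zeta)$. In both cases $nM(\lambda+\zeta)\ge c$. For large $C_1$ we have $nM\zeta\le c/2$, and hence $\lambda\ge c/(2nM)$.
\end{proof}

\subsection{Random pencils}

The proof of Theorem~\ref{th:pencil} rests on the following observation. When the pencil varies, the velocity of a branch value is determined by the position of its ramification point. Distinct branch values therefore move at different velocities, and they are rarely close.

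\begin{proof}[Proof of Theorem~\ref{th:pencil}]
Let $s_0,s_1,s_2$ be independent standard complex Gaussian linear forms, and let $t$ be independent of them and uniform in the unit disc. The pencil spanned by $s_0$ and $s=s_1+ts_2$ is uniformly distributed. On $X$, put $x=s_1/s_0$ and $y=s_2/s_0$. Up to a M\"obius transformation, the cover is $x_t=x+ty$. It has at most $D^2$ ramification points.

Let $\zeta=(\delta r/(nD))^{C_0}$ with a large constant $C_0$. We will discard a bounded number of events, each of probability at most $(nD)^C\zeta$. The constants $C$ below do not depend on $C_0$.

\emph{Step 1: normalizations.} By the area bound and the reach, $X$ is covered by $O(D/\zeta^2)$ balls of radius $\zeta$. A random subspace of codimension two passes within $2\zeta$ of a given point with probability $O(n^2\zeta^4)$. So we may assume that $\beta\ge\zeta$. We may also assume that $\|s_i\|\le1/\zeta$ for all $i$, and that the smaller singular value of $(s_0,s)$ is at least $\zeta$.

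Given $t$, the law of $(s_0,s/\sqrt{1+|t|^2})$ is invariant under $U(2)$. Hence the expected number of branch values of modulus greater than $1/\zeta$ is $O(D^2\zeta^2)$, and we assume that there are none. It follows that $|s_0(z)|\ge\zeta^C$ at every ramification point $z$. So $x$ and $y$ are holomorphic and bounded by $\zeta^{-C}$ on a coordinate disc of radius $\zeta^C$ around $z$. Moreover, distances between branch values in the pencil agree with differences of values of $x_t$ up to factors $\zeta^{\pm C}$.

\emph{Step 2: the function $y$.} Condition on $t,s_0,s$, which determine the ramification points. Then $s_2$ is Gaussian with covariance at least half the identity. For ramification points $z\ne z'$, the derivative $dy(z)$ in a unit direction and the difference $y(z)-y(z')$ are linear functionals of $s_2$. Their norms are at least $\zeta$ and $\zeta\sin\dist(z,z')$, respectively. So we may assume that, for all such points,
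$$
 |dy(z)|\ge\zeta^2,\qquad|y(z)-y(z')|\ge\zeta^2\sin\dist(z,z').
$$

\emph{Step 3: separating the ramification points.} Now condition on $s_0,s_1,s_2$ instead. The meromorphic function $g=-dx/dy$ has degree $O(D^2)$, and it is almost surely nonconstant because $X$ is not a line. We have $dx_t=(t-g)\,dy$, so the ramification points satisfy $g(z)=t$.

The image under $g$ of $\{|dg|<\zeta\}$ has area at most $\pi D\zeta^2$, and we assume that $t$ lies outside this image. Then all zeros of $dx_t$ are simple. By Cauchy's estimates, $g$ is injective on a disc of radius $\zeta^C$ around each of them. In view of the reach, they are at distance at least $\zeta^C$ from each other in $\proj^n$. By Step~2, distinct ramification points satisfy $|y(z)-y(z')|\ge\zeta^{C_1}$ with an absolute constant $C_1$.

\emph{Step 4: separating the branch values.} The branch value of a ramification point $z$ is $v(z)$, where $v=x+gy$. Note that $dv=y\,dg$. Consider the normalization of the curve $\{g(z)=g(z')\}$ in $X\times X$, with the functions $t=g(z)$ and $w=v(z)-v(z')$. On this curve,
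$$
 dw=(y(z)-y(z'))\,dt .
$$
On the components where $w$ is nonconstant, its total degree is at most $2\deg g\deg v\le D^C$. By the area formula, the set
$$
 \big\{|w|<\zeta^{C_1+1},\ |y(z)-y(z')|\ge\zeta^{C_1}\big\}
$$
is mapped by $t$ to a set of area at most $\pi D^C\zeta^2$. We discard this last event.

Distinct ramification points now have branch values differing by at least $\zeta^{C_1+1}$. So the cover is simple and $\sep\ge\zeta^C$. For large $C_0$, the discarded events have total probability at most $\delta$.
\end{proof}

\end{document}
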